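# Sharp Cost of Tumour Eradication in State-Constrained Chemotherapy and the Square-Root Limit of Spatial Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lassounon, Belmiloudi and Haddou control a nonlinear reaction–diffusion tumour model with an $L^p$ drug cost and a time-dependent threshold on the $L^2$ norm of the density. We determine the best possible performance in this problem when the threshold decays at a rate $N\to\infty$ and the coefficients stay fixed. For every $p>1$ and in every dimension, we prove a two-term lower bound for the optimal value. It is attained when the drug may vanish and its ceiling is either absent or spatially constant, proportional to $N$ and strictly above the required uniform dose. The leading term, of order $N^p$, is the cost of treating the whole organ uniformly. Targeting the tumour saves only $(\Lambda+o(1))N^{p-1/2}$ in normalized units, where $\Lambda$ is a transport distance from the tumour to the uniform density. On an interval with constant diffusivity, no drug ceiling and $p>3/2$, we find the largest value of $\Lambda$ in closed form.

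**Keywords:** optimal control; state and control constraints; cancer chemotherapy; sharp lower bounds; optimal transport; hodograph transformation.

## 1. Introduction and Problem Statement

### 1.1. Motivation

Optimal control is used in chemotherapy to decide where and when a drug should act. Lassounon, Belmiloudi and Haddou [1] study this question for a tumour density $u$ governed by

$$
\begin{cases}
u_t-\operatorname{div}(D\nabla u)=K_2u-K_1u^{\rho_1}-\alpha_0\varphi u&\text{in }Q=(0,T)\times\Omega,\\
-D\nabla u\cdot\mathbf n=K_3u^{\rho_2}&\text{on }(0,T)\times\Gamma,\\
u(0)=u_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^m$ is the organ, $\Gamma$ is its boundary and $\varphi$ is the drug concentration. Their problem $(\mathbb P)$ is to minimize

$$
J(\varphi)=\frac12\int_Qu^2+\frac\lambda p\int_Q\varphi^p
\quad\text{subject to}\quad
a\le\varphi\le b,\qquad \int_\Omega u(t)^2\le\zeta(t).
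$$

They establish existence, first-order conditions and the convergence of a penalty method. They also compute treatments that lower the density to the order of $10^{-5}$. Two quantitative questions remain. How low can the density be driven at a given cost? How much does a spatially optimized treatment gain over a uniform one? We answer both asymptotically, for thresholds proportional to $e^{-2N\kappa(t)}$ with $N\to\infty$.

The closest earlier work that we know is in physics. Smith, Meerson and Sasorov [2] study the weak-noise KPZ equation on a ring. Their problem corresponds to the linear one-dimensional case with $p=2$, flat initial data and a constraint at one point and one time. They show formally that uniform forcing is optimal to leading order, identify a boundary layer in time, and analyse it through an electrostatic analogy. The hodograph idea of Section 4 comes from this literature (see also [3]), and we claim no priority for the formal solution or its action at $p=2$. Lin and Tsai [4] prove leading-order results for $p=2$ on the whole line, where the scaling is different.

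The action that we use is of the type studied in mean field planning [5, 6] and in the theory of path functionals [7]. Our logarithmic estimate follows Moser [8], and our entropy identities are familiar from Schrödinger bridges [9]. We know of no earlier asymptotic expansion of the value of $(\mathbb P)$.

Under the assumptions of Section 1.2, we obtain the following results.

- **Sharp cost of the state constraint.** We find the first two terms of the optimal value and show that optimal controls become spatially uniform (Theorem 3.1). If the $L^p$ mean of $\alpha_0\varphi$ is at most $N$, the least possible value of $\log\|u(T)\|_{L^2}$ is $-NT-(\Lambda+o(1))\sqrt N$ (Corollary 3.1). The lower bounds cover all the control bounds $0\le a\le b$ of [1]. Attainment is proved for $a=0$ and a sufficiently high constant $b$.

- **Dependence on the tumour.** We have $\Lambda>0$ if $u_0$ vanishes on an open set. With no drug ceiling, $\Lambda$ is bounded over all tumours if and only if $p>1+m/2$ (Theorem 2.1). If the threshold is initially inactive, the saving is $O(N^{p-1})$ exactly when $\log u_0\in L^1(\Omega)$, and we then compute it (Theorem 3.2).

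- **The exact worst-case constant.** On $(0,\ell)$, with constant diffusivity $D_0$, no drug ceiling and $p>3/2$, Theorem 4.1 gives
$$
\sup_{u_0}\Lambda=\frac{4\sqrt2\,(p-1)^{3/2}}{\pi(2p-1)(2p-3)}\,\frac{\ell}{\sqrt{D_0}}.
$$

Section 2 states the basic estimates, which are proved in Appendix A. Section 3 treats the control problem, Section 4 computes the constant, and Section 5 concludes.

### 1.2. Definitions and General Assumptions

We write $\langle g\rangle=|\Omega|^{-1}\int_\Omega g$, $\|g\|_r=\langle|g|^r\rangle^{1/r}$ and $\|g\|=\|g\|_2$. We fix $p>1$ and put $q=p/(p-1)$.

**(H1)** The domain $\Omega$ is smooth, bounded and connected, $\alpha_0,\lambda>0$, and $\rho_1,\rho_2>1$. The coefficients are measurable, with $0\le K_i\le\overline K$ and $0<\mu_0\le D\le\mu_1$. There is a function $D_0(x)$ such that $D(t,\cdot)\to D_0$ uniformly as $t\to0$. The initial density is bounded, nonnegative and nonzero.

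**(H2)** The constraints are
$$
0\le\alpha_0\varphi\le BN,\qquad \zeta(t)=|\Omega|\,c^2e^{-2N\kappa(t)}.
$$
Here $B\in(1,\infty]$, $c\ge\|u_0\|$, and $\kappa$ is continuous with $\kappa(0)=0$ and $\sup_{t>0}\kappa(t)/t=1$. The last condition normalizes $N$. The value $B=\infty$ means that there is no ceiling.

We denote by $E=\{u_0>0\}$ the tumour and by $S\subset\overline\Omega$ its essential support.

For bounded $\varphi\ge0$, system (1.1) has a unique nonnegative weak solution, and $u\le e^{\overline KT}\|u_0\|_\infty$. For $0\le\varphi\in L^p(Q)$, the state is the decreasing limit of the states for $\min(\varphi,i)$, $i\to\infty$. By the energy estimate, this limit holds in $C([0,T];L^2)\cap L^2(0,T;H^1)$. We use the comparison principle and the chain rule for bounded weak solutions without further comment.

**Definition 1.1.** A *density* is a bounded function $\sigma\ge0$ with $\langle\sigma\rangle=1$. A *flow* on $[0,R]$ is a pair $(\sigma,j)$ such that $\sigma\in L^\infty\cap C([0,R];L^2)\cap L^2(0,R;H^1)$, each $\sigma(s)$ is a density, and
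$$
\frac{d}{ds}\langle\sigma\chi\rangle=\langle j\cdot\nabla\chi\rangle\quad\text{for all }\chi\in H^1(\Omega),
\qquad
\int_0^R\Big\langle\frac{|j|^2+|\nabla\sigma|^2}{\sigma}\Big\rangle ds<\infty .
$$
We use the convention $0/0=0$.

Set
$$
U(\sigma)=\sup_{0\le f\le B}\Big\{\sigma(f-1)-\frac{f^p-1}{p}\Big\}.
$$
For $B=\infty$ this is $\sigma^q/q-\sigma+1/p$. The function $U$ is convex, nonnegative and vanishes only at $1$. Put $\bar q=q$ if $B=\infty$ and $\bar q=1$ otherwise. For every density and every $\delta>0$,
$$
C^{-1}\langle\sigma^{\bar q}\rangle\le1+\langle U(\sigma)\rangle\le C\langle\sigma^{\bar q}\rangle,
\qquad
\|\sigma-1\|_1\le\delta+C_\delta\langle U(\sigma)\rangle. \tag{1.2}
$$

**Definition 1.2.** The *action* of a flow is
$$
\mathcal A(\sigma,j)=\int_0^R\Big\langle\frac{|j|^2}{4D_0\sigma}+U(\sigma)\Big\rangle ds .
$$
Let $d(\sigma_0,\sigma_1)$ be the infimum of the action over flows of any duration from $\sigma_0$ to $\sigma_1$. The *transport constant* of the tumour is
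$$
\Lambda=\Lambda(E)=\inf\{d(\sigma_0,1):\ \sigma_0\text{ is a density vanishing outside }E\}.
$$

Flows can be reversed and concatenated, so $d$ is symmetric and satisfies the triangle inequality. A flow ending at $1$ is always continued by $(1,0)$.

## 2. Logarithmic Estimate and Transport Constant

Every flow gives a lower bound for the state, whatever the control.

**Lemma 2.1** (Logarithmic estimate). *Let $(\sigma,j)$ be a flow on $[0,T]$ with $\langle\sigma(0)\log u_0\rangle>-\infty$. For every $\varphi\ge0$ and $t\le T$,*
$$
\langle\sigma(t)\log u(t)\rangle\ge\langle\sigma(0)\log u_0\rangle-\int_0^t\Big[\Big\langle\frac{|j-D\nabla\sigma|^2}{4D\sigma}+\sigma(\alpha_0\varphi-K_2)\Big\rangle+M_\sigma\Big]dt',
$$
*where $M_\sigma=\langle\sigma K_1u^{\rho_1-1}\rangle+|\Omega|^{-1}\int_\Gamma\sigma K_3u^{\rho_2-1}$.*

The proof is in Appendix A.1.

**Lemma 2.2** (Connection of densities).

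*(i) For all densities $\sigma_0,\sigma_1$,*
$$
d(\sigma_0,\sigma_1)^2\le C\|\sigma_0-\sigma_1\|_1\big(1+\langle U(\sigma_0)\rangle+\langle U(\sigma_1)\rangle\big).
$$

*(ii) Suppose that $B<\infty$ or $p>1+m/2$. Then $d$ is bounded, and $d(\sigma_i,\sigma_i')\to0$ whenever $\sigma_i-\sigma_i'\to0$ weakly as measures on $\overline\Omega$.*

The proof is in Appendix A.2.

**Theorem 2.1** (Dependence on the tumour).

*(i) The constant $\Lambda(E)$ is finite. It is positive if $S\ne\overline\Omega$.*

*(ii) Suppose that $B<\infty$ or $p>1+m/2$. Then $\Lambda(E)$ depends on $E$ only through $S$, it vanishes exactly when $S=\overline\Omega$, and $\sup_E\Lambda(E)<\infty$.*

*(iii) Suppose that $B=\infty$ and $p\le1+m/2$. Then there are open dense sets $E$ with arbitrarily large $\Lambda(E)$.*

The proof is in Appendix A.3. A corresponding integrability threshold for path functionals appears in [7].

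## 3. Optimal Control Problem

Throughout this section we assume (H1) and (H2).

### 3.1. Problem Setting

Let $\hat\kappa$ be the least concave nondecreasing majorant of $\kappa$, and let $k$ be its right derivative. Then $k$ is nonincreasing, $0\le k\le1$ and $k(0+)=1$. For example, $\kappa(t)=t$ gives $k=1$.

Define a probability measure $\nu$ on $(0,T]$ by $\nu((t,T])=k(t)^{p-1}$ for $0\le t<T$. The function $\hat\kappa$ is affine on each component of $\{\hat\kappa>\kappa\}$, and constant on a component containing $T$. Hence $\nu$ is carried by $\{\hat\kappa=\kappa\}$. Fubini's theorem gives
$$
\int\Big(\int_0^tg\Big)d\nu(t)=\int_0^Tk^{p-1}g,\qquad\int\kappa\,d\nu=\int_0^Tk^p. \tag{3.1}
$$

We use the normalized control $f=\alpha_0\varphi/N$ and its excess cost
$$
\mathcal E_N(f)=\frac Np\int_0^T\langle f^p-k^p\rangle\,dt .
$$
The states are uniformly bounded. Therefore, uniformly in the control,
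$$
J(\varphi)=\frac{\lambda|\Omega|}{\alpha_0^p}\Big[\frac{N^p}p\int_0^Tk^p+N^{p-1}\mathcal E_N(f)\Big]+O(1). \tag{3.2}
$$
We write $V_N$ for the infimum in $(\mathbb P)$.

### 3.2. A Lower Bound for Every Control

**Proposition 3.1.** *Uniformly over feasible controls, $\mathcal E_N(f)\ge-(\Lambda+o(1))\sqrt N$. If $f_N$ are feasible and $\mathcal E_N(f_N)\le C\sqrt N$, then $f_N\to k$ in $L^p(Q)$.*

*Proof.* Fix $\eta>0$ and a density $\sigma_0$ vanishing outside $E$ with $d(\sigma_0,1)<\Lambda+\eta$. By Lemma 2.2(i), we may replace $\sigma_0$ by its normalized restriction to $\{u_0>\delta\}$ for a small $\delta$. Thus $\langle\sigma_0\log u_0\rangle>-\infty$.

Take a flow $(\sigma,j)$ on $[0,R_0]$ from $\sigma_0$ to $1$ with action below $\Lambda+\eta$. Let $\mathcal K$ be the part of its action containing $j$. Put $\sigma^N(t)=\sigma(\sqrt Nt)$ and $j^N(t)=\sqrt N\,j(\sqrt Nt)$. Since $\nabla\sigma/\sqrt\sigma\in L^2$ and $D(t)\to D_0$,
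$$
\int_0^T\Big\langle\frac{|j^N-D\nabla\sigma^N|^2}{4D\sigma^N}\Big\rangle dt=(\mathcal K+o(1))\sqrt N .
$$
Jensen's inequality gives $\langle\sigma^N\log u\rangle\le\log\langle\sigma^Nu\rangle\le\log\|u\|+C$. Lemma 2.1 therefore yields, uniformly in $t$ and in $f\ge0$,
$$
N\int_0^t\langle\sigma^Nf\rangle\ge-\log\|u(t)\|-(\mathcal K+o(1))\sqrt N. \tag{3.3}
$$
If $f$ is feasible, then $-\log\|u(t)\|\ge N\kappa(t)-\log c$. Integrating against $\nu$ and using (3.1), we obtain
$$
N\int_0^Tk^{p-1}\langle\sigma^N(f-k)\rangle\ge-(\mathcal K+o(1))\sqrt N. \tag{3.4}
$$

Define
$$
U_k(\sigma)=\sup_{0\le f\le B}\Big\{k^{p-1}\sigma(f-k)-\frac{f^p-k^p}p\Big\}.
$$
Then $U_k(1)=0$, and $U_k\to U$ locally uniformly as $k\to1$. The left side of (3.4) is at most
$$
\mathcal E_N(f)+\sqrt N\int_0^{R_0}\big\langle U_{k(s/\sqrt N)}(\sigma(s))\big\rangle ds .
$$
Hence $\mathcal E_N(f)\ge-(\mathcal A(\sigma,j)+o(1))\sqrt N$. Since $\eta$ is arbitrary, the first assertion follows.

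For the second, put $\mathcal B(f,k)=(f^p-k^p)/p-k^{p-1}(f-k)\ge0$. The functions $f_N$ are bounded in $L^p(Q)$, and $\sigma^N=1$ after time $R_0/\sqrt N$. By (3.4) and Hölder's inequality,
$$
N\int_0^T\langle\mathcal B(f_N,k)\rangle\le C\sqrt N+CN\int_0^{R_0/\sqrt N}\langle f_N\rangle=o(N).
$$
We conclude with the inequality $|f-k|^p\le\delta+C_\delta\mathcal B(f,k)$, valid for $f\ge0$, $k\in[0,1]$ and $\delta>0$. ∎

### 3.3. Construction of a Matching Control

The whole gain is made in an initial phase of length $O(N^{-1/2})$. We design this phase for the linear equation
$$
y_t-\operatorname{div}(D\nabla y)+Nfy=0,\qquad D\nabla y\cdot\mathbf n=0,\qquad y(0)=u_0. \tag{3.5}
$$
For a control on $(0,\tau)$, its extra reduction of the tumour and its extra cost are
$$
g=\log\frac{\|u_0\|}{\|y(\tau)\|}-N\tau,\qquad h=\frac Np\int_0^\tau\langle f^p-1\rangle .
$$

**Lemma 3.1.** *For each $\eta>0$ there is $R>0$ with the following property. For large $N$ and $\tau=R/\sqrt N$, some bounded control $0\le f\le B$ satisfies*
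$$
g-h\ge(\Lambda-\eta)\sqrt N,\qquad g\le C_R\sqrt N .
$$

*Proof.* **1. Choice of the control.** For a finite $B'\in(1,B]$, let $f$ maximize $g-h$ over $0\le f\le B'$. Estimate (3.3) applies to (3.5), so $g$ is bounded above on this set. A maximizer exists by weak compactness, the Aubin–Lions lemma and lower semicontinuity of norms.

Comparison with $f=1$ gives $h\le g$. By (3.3), used with one fixed flow, and Young's inequality,
$$
g\le C\sqrt N+CN\int_0^\tau\langle f\rangle\le\frac h2+C_R\sqrt N .
$$
Thus $g\le2C_R\sqrt N$, with a constant independent of $B'$.

Let $z$ solve the adjoint equation
$$
-z_t-\operatorname{div}(D\nabla z)+Nfz=0,\qquad D\nabla z\cdot\mathbf n=0,\qquad z(\tau)=y(\tau)/\|y(\tau)\|^2 .
$$
Put $\sigma=yz$ and $j=D(y\nabla z-z\nabla y)$. Then $\langle\sigma\rangle=1$ and the continuity equation holds. The derivative of $g$ in a direction $\phi$ is $N\int_0^\tau\langle\sigma\phi\rangle$. The first-order condition is therefore $f=\min(\sigma^{1/(p-1)},B')$.

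If $B<\infty$, take $B'=B$. If $B=\infty$, note that $\sigma\le\|u_0\|_\infty^2/\|y(\tau)\|^2$. This bound is independent of $B'$, so we can take $B'$ large enough to be inactive. In both cases
$$
U(\sigma)=\sigma(f-1)-\frac{f^p-1}p. \tag{3.6}
$$

**2. An entropy estimate.** Put
$$
W=N\int_0^\tau\langle f\sigma\rangle,\qquad
I_y=\int_0^\tau\Big\langle\frac{Dz|\nabla y|^2}{y}\Big\rangle,\qquad
I_z=\int_0^\tau\Big\langle\frac{Dy|\nabla z|^2}{z}\Big\rangle .
$$
For $\Phi(y)=y\log(y+\delta)$ we have $\Phi''\ge1/(y+\delta)$ and
$$
\frac d{dt}\langle z\Phi(y)\rangle=-\langle Dz\Phi''(y)|\nabla y|^2\rangle-N\Big\langle f\sigma\frac y{y+\delta}\Big\rangle .
$$
We integrate and let $\delta\to0$, then repeat the argument with $y,z$ exchanged and time reversed. This gives
$$
I_y+W\le-\big[\langle\sigma\log y\rangle\big]_0^\tau,\qquad I_z+W\le\big[\langle\sigma\log z\rangle\big]_0^\tau .
$$
At time $\tau$ we have $y/z=\|y(\tau)\|^2$. At time $0$ we have $y/z=u_0^2/\sigma$ on $\{\sigma>0\}$, and $\langle\sigma\log(u_0^2/\sigma)\rangle\le\log\|u_0\|^2$ by Jensen's inequality. Adding the two estimates, we find
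$$
\tfrac12(I_y+I_z)+W\le g+N\tau .
$$
In particular $(\sigma,j)$ is a flow. Moreover $\int_0^\tau\langle|j|^2/(4D\sigma)\rangle\le\frac12(I_y+I_z)$. With (3.6), this gives
$$
\int_0^\tau\Big\langle\frac{|j|^2}{4D\sigma}+NU(\sigma)\Big\rangle dt\le g-h. \tag{3.7}
$$

**3. Comparison with $\Lambda$.** Rescale time by $s=\sqrt Nt$. We obtain a flow $(\tilde\sigma,\tilde j)$ on $[0,R]$ whose initial density vanishes outside $E$. The left side of (3.7) equals $(1+o(1))\sqrt N\,\mathcal A(\tilde\sigma,\tilde j)$.

If this action is less than $\Lambda$, then $\langle U(\tilde\sigma(s))\rangle\le\Lambda/R$ for some $s$. By (1.2) and Lemma 2.2(i), $d(\tilde\sigma(s),1)\le\eta/2$ once $R$ is large, independently of $N$. So in every case $\mathcal A(\tilde\sigma,\tilde j)\ge\Lambda-\eta/2$. ∎

We now modify this control so that the state constraint holds at every time.

**Proposition 3.2.** *For each $\eta>0$ and all large $N$, there is a bounded feasible control $\hat f$ with $\mathcal E_N(\hat f)\le-(\Lambda-2\eta)\sqrt N$.*

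*Proof.* Take $f,y,\tau,g,h$ from Lemma 3.1. Define
$$
Y=e^{Nt}y,\qquad \varepsilon=\tfrac12e^{-\overline KT}\|u_0\|,\qquad \chi=\frac Y{\varepsilon+Y},\qquad \gamma=\log\frac{\varepsilon}{\|Y(\tau)\|}=g+O(1),
$$
$$
B_1=\min(B,2),\qquad t_1=\frac{\log(\|u_0\|_\infty/\varepsilon)}{(B_1-1)N},\qquad t_2=\tau+N^{-1/4}.
$$
Write $\gamma_\pm=\max(\pm\gamma,0)$ and set
$$
\hat f=\begin{cases}
\max(f,B_1),&0<t<t_1,\\
\chi+(1-\chi)f,&t_1<t<\tau,\\
k-\gamma_+N^{-3/4},&\tau<t<t_2,\\
k,&t_2<t<T.
\end{cases}
$$
Since $\gamma_+=O(\sqrt N)$ and $k(0+)=1$, we have $0\le\hat f\le B$ for large $N$.

**1. Feasibility.** Let $\hat y$ solve (3.5) with control $\hat f$. The corresponding state of (1.1) satisfies $u\le e^{\overline Kt}\hat y$. On $[0,t_1]$,
$$
\|u(t)\|\le e^{(\overline K-B_1N)t}\|u_0\|\le ce^{-Nt}.
$$
At $t_1$, comparison gives $e^{Nt_1}\hat y\le\min(Y,\varepsilon)\le2\varepsilon\chi$. Since $\chi$ is a concave function of $Y$,
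$$
\chi_t-\operatorname{div}(D\nabla\chi)+N(1-\chi)(f-1)\chi\ge0 .
$$
On $(t_1,\tau)$ we have $(1-\chi)(f-1)=\hat f-1$. Hence $\hat y\le2\varepsilon e^{-Nt}\chi$ there.

Now $\chi\le1$ and $\|\chi(\tau)\|\le e^{-\gamma_+}$. The reduced dose on $(\tau,t_2)$ costs a factor of at most $e^{\gamma_+}$. Since $k\le1$, it follows that $\|\hat y(t)\|\le2\varepsilon e^{-N\hat\kappa(t)}$ on $[t_1,T]$. By the choice of $\varepsilon$, the control is feasible.

**2. Cost.** The modification on $(0,t_1)$ adds $O(1)$ to $h$. On $(t_1,\tau)$, convexity gives
$$
\frac{\hat f^p-1}p\le(1-\chi)\frac{f^p-1}p\le\frac{f^p-1}p-\chi(f-1).
$$
Testing the equation for $Y$ with $1/(\varepsilon+Y)$, we get
$$
-N\int_{t_1}^\tau\langle\chi(f-1)\rangle\le\big\langle\log(1+Y(\tau)/\varepsilon)\big\rangle\le\log(1+e^{-\gamma})\le\gamma_-+\log2 .
$$
Also $N\int_0^\tau(1-k^p)=o(\sqrt N)$, and the interval $(\tau,t_2)$ contributes $-(1+o(1))\gamma_+$. Altogether,
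$$
\mathcal E_N(\hat f)\le h+\gamma_--\gamma_++o(\sqrt N)=h-g+o(\sqrt N).
$$
Lemma 3.1 completes the proof. ∎

### 3.4. Asymptotics of the Optimal Value

**Theorem 3.1** (Sharp cost of the state constraint). *Problem $(\mathbb P)$ is feasible for large $N$, and*
$$
V_N=\frac{\lambda|\Omega|}{\alpha_0^p}\Big[\frac{N^p}p\int_0^Tk^p\,dt-\big(\Lambda(E)+o(1)\big)N^{p-1/2}\Big].
$$
*If $\varphi_N$ are feasible and $J(\varphi_N)\le V_N+O(N^{p-1/2})$, then $\alpha_0\varphi_N/N\to k$ in $L^p(Q)$. This applies in particular to optimal controls.*

*Proof.* Combine (3.2) with Propositions 3.1 and 3.2. ∎

Restricting the controls can only increase the value. Thus the lower bound for $B=\infty$ holds for arbitrary bounds $0\le a\le b$, including the spatially localized ones of [1].

**Corollary 3.1** (Best response to a given dose). *Among controls with $0\le\alpha_0\varphi\le BN$ and $\alpha_0^p\int_Q\varphi^p\le N^p|Q|$,*
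$$
\inf\ \log\|u(T)\|=-NT-\big(\Lambda(E)+o(1)\big)\sqrt N .
$$

*Proof.* Take $\kappa(t)=t$, so that the budget reads $\mathcal E_N(f)\le0$. The lower bound follows from (3.3) at $t=T$ and the definition of $U$.

If $\Lambda=0$, the control $f=1$ attains it. Otherwise, take $3\eta<\Lambda$ and add the constant $(\Lambda-3\eta)/((T-t_2)\sqrt N)$ to $\hat f$ on $(t_2,T)$. The budget still holds for large $N$, and $\hat y(T)$ is multiplied by $e^{-(\Lambda-3\eta)\sqrt N}$. ∎

When $u_0>0$ almost everywhere, we have $\Lambda=0$. The next theorem identifies the following term.

**Theorem 3.2** (Geometric mean law). *Suppose that $c>\|u_0\|$. Then, as a limit in $[-\infty,\infty)$,*
$$
\lim_{N\to\infty}N^{1-p}\Big[\frac{\alpha_0^p}{\lambda|\Omega|}V_N-\frac{N^p}p\int_0^Tk^p\Big]=\Big\langle\log\frac{u_0}c\Big\rangle+\int_0^Tk^{p-1}\langle K_2\rangle\,dt .
$$

*Proof.* By (3.2), it suffices to find the limit of $\inf\mathcal E_N$ over feasible controls.

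**1. Upper bound.** Choose $\delta>0$ with $\|u_0+\delta\|\le c$, and $t_0>0$ with $k(t_0)>0$. Let $Y$ solve (3.5) with $f=0$ and initial value $u_0+\delta$. Then $\delta\le Y\le C$ and $\|Y(t)\|\le c$. The control
$$
\alpha_0\varphi=Nk+K_2+t_0^{-1}\log(Y/c)\,\mathbf 1_{\{t<t_0\}}
$$
satisfies the control bounds for large $N$.

Put $\vartheta=(1-t/t_0)_+$. By concavity of $Y\mapsto Y^\vartheta$, the function $ce^{-N\hat\kappa}(Y/c)^\vartheta$ is a supersolution of (1.1). Its norm is at most $ce^{-N\hat\kappa}$, so the control is feasible. Its excess cost tends to
$$
\int_0^Tk^{p-1}\langle K_2\rangle+\frac1{t_0}\int_0^{t_0}k^{p-1}\langle\log(Y/c)\rangle .
$$
Let $t_0\to0$ and then $\delta\to0$.

**2. Lower bound.** We may assume that $\log u_0\in L^1$. Take feasible $f_N$ whose excess cost is within $1/N$ of the infimum. Apply Lemma 2.1 with the flow $(1,0)$, use $\langle\log u\rangle\le\log c-N\kappa$, and integrate against $\nu$. This gives
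$$
\mathcal E_N(f_N)\ge N\int_0^Tk^{p-1}\langle f_N-k\rangle\ge\Big\langle\log\frac{u_0}c\Big\rangle+\int_0^Tk^{p-1}\big(\langle K_2\rangle-M_1\big).
$$

It remains to show that the term containing $M_1$ tends to zero. Integrating (1.1) gives $N\int_Qf_Nu\le C$. Since $f_N\to k$ by Proposition 3.1 and $u$ is bounded, we have $\int_Qku\to0$. Thus $u\to0$ in $L^2((0,t)\times\Omega)$ whenever $k(t)>0$.

The states are bounded in $L^2(0,T;H^1)$, and $\int_\Gamma u^2\le C\|u\|\,\|u\|_{H^1}$. So the same convergence holds on $(0,t)\times\Gamma$. Bounded convergence now gives $\int_0^Tk^{p-1}M_1\to0$. ∎

## 4. Application: The Exact Constant on an Interval

**Theorem 4.1.** *Let $\Omega=(0,\ell)$, let $D_0$ be constant, and let $B=\infty$ and $p>3/2$. Then*
$$
\sup_E\Lambda(E)=\lim_{\varepsilon\to0}\Lambda\big((0,\varepsilon)\big)=C_p\frac{\ell}{\sqrt{D_0}},\qquad C_p=\frac{4\sqrt2\,(p-1)^{3/2}}{\pi(2p-1)(2p-3)} .
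$$

For the exponent $p=3$ used in the simulations of [1], the constant is $C_3=16/(15\pi)$. By Theorem 2.1(iii), the supremum is infinite for $p\le3/2$.

By scaling, we may assume that $\ell=D_0=1$. We construct a motion that spreads a point mass at $0$ into the uniform density, compute its action, and prove its optimality.

### 4.1. Hodograph Construction

Put $n=2p-1>2$ and $v_0=2\sqrt{n-1}$. On $\mathcal Z=\{w\ge0,\ r\ge0\}\setminus\{(0,1)\}$, define
$$
G(w,r)=\int_0^\pi\frac{\sin^{n-1}\phi\;d\phi}{(w^2+r^2+1-2r\cos\phi)^{n/2}} .
$$
This is the ring potential of generalized axially symmetric potential theory [10].

Let $\varrho$ be the distance to $(0,1)$. For $r>0$, the integral representation of the Legendre function [11, Ch. XV] gives $G=r^{-n/2}Q_{n/2-1}(1+\varrho^2/(2r))$. Legendre's equation and the logarithmic singularity of $Q_{n/2-1}$ at $1$ yield
$$
(r^nG_w)_w+(r^nG_r)_r=0, \tag{4.1}
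$$
$$
G=-\log\varrho+O(1),\qquad\nabla G=-\nabla\log\varrho+o(1/\varrho)\qquad(\varrho\to0). \tag{4.2}
$$

From the integral, $G_w<0$ for $w>0$, $G\to0$ at infinity, and $G(0,\cdot)$ is strictly decreasing on $(1,\infty)$. It is strictly increasing on $[0,1)$, because $(r^nG_r)_r=-r^nG_{ww}>0$ at $w=0$.

Define a time $s$ and a mass coordinate $\xi$ by
$$
s=\frac{v_0}{4\pi}G,\qquad d\xi=\frac{r^n}\pi\,(G_w\,dr-G_r\,dw).
$$
The form is closed by (4.1). The function $\xi$ is constant on each of
$$
\Gamma_0=\{w=0,\ r>1\},\qquad \Gamma_1=\{w=0,\ r<1\}\cup\{r=0\}.
$$
Normalize $\xi=0$ on $\Gamma_0$. Integrating over a small half-circle around $(0,1)$ and using (4.2), we find $\xi=1$ on $\Gamma_1$.

By the monotonicity properties of $G$, each level set of $s$ is a graph over an interval of values of $r$, joining $\Gamma_0$ to $\Gamma_1$. Along it, $d\xi/dr=r^n|\nabla G|^2/(\pi G_w)<0$. Hence $(s,\xi)$ is a proper continuous bijection of $\mathcal Z$ onto $(0,\infty)\times[0,1]$. It is therefore a homeomorphism, and its Jacobian is positive in the interior.

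Regard $w,r$ as functions of $(s,\xi)$, and put $v=v_0w$ and $\sigma=r^{n-1}$. Then $\sigma^{q-1}=r^2$. Inverting the Jacobian matrix gives $w_s=4r^nr_\xi/v_0$ and $r_s=-4r^nw_\xi/v_0$, that is,
$$
(1/\sigma)_s=v_\xi,\qquad v_s=\frac2p(\sigma^q)_\xi. \tag{4.3}
$$
By (4.2), $(v,\sigma)\to(0,1)$ exponentially as $s\to\infty$, uniformly in $\xi$. We can thus define the trajectories
$$
X(s,\xi)=\xi-\int_s^\infty v(s',\xi)\,ds' .
$$
They satisfy $X_s=v$, $X_\xi=1/\sigma$ and $X(s,0)=0$.

Consider the front $e(s)=X(s,1)$, and put $s_*=v_0G(0,0)/(4\pi)$. For $s\ge s_*$ we have $e=1$. For $s<s_*$, the front has $r=0$ and $s=s_*(1+w^2)^{-n/2}$. Hence $e$ is increasing and concave on $(0,s_*)$. By Wallis' identity,
$$
1-e(0+)=v_0s_*\int_0^\infty\frac{dw}{(1+w^2)^{n/2}}=\frac{n-1}\pi\int_0^\pi\sin^{n-1}\phi\,d\phi\int_0^{\pi/2}\cos^{n-2}\phi\,d\phi=1 .
$$
So the motion starts from a point. Also, $G\le G(0,0)w^{-n}$ gives $v\le Cs^{-1/n}$. Since $n>2$,
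$$
e(s)\max_\xi v(s,\xi)\to0\qquad\text{as }s\to0\text{ and as }s\to\infty. \tag{4.4}
$$

Let $\sigma_*(s,\cdot)$ be the image of $d\xi$ under $X(s,\cdot)$, and let $j_*=\sigma_*v$. This pair is continuous for $s>0$, vanishes for $x>e(s)$, and solves the continuity equation with zero boundary flux.

In the variables $(s,x)$, the second equation of (4.3) reads $v_s+vv_x=2(r^2)_x$. On the convex region $0<x<e(s)$, there is therefore a function $\psi$ with
$$
\psi_x=v/2,\qquad\psi_s=r^2-1-v^2/4 .
$$
For $x>e(s)$, extend it by $\psi(s,x)=\psi(s,e)+\frac12e'(s)(x-e)$. There $\psi_s+\psi_x^2=-1+\frac12e''(x-e)\le-1$.

The extension is locally Lipschitz for $s>0$, since $e''=O((s_*-s)^{-1/2})$ and $1-e=O((s_*-s)^{3/2})$ near $s_*$. With $F=\sigma_*^{q-1}$, we have almost everywhere
$$
\psi_s+\psi_x^2\le F-1,\qquad\psi_x\ge0. \tag{4.5}
$$

### 4.2. Proof of Theorem 4.1

**1. The action.** Put
$$
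L(s)=\int_0^1\Big(\frac{v^2}4+\frac{r^2-1}q\Big)d\xi,\qquad I=\int_0^\infty L(s)\,ds .
$$
Then $I$ is the action of $(\sigma_*,j_*)$. By (4.3),
$$
\partial_s\Big(\frac{v^2}4-\frac{r^2}q\Big)=\frac1p\,\partial_\xi(v\sigma^q),
$$
and $v\sigma^q=0$ at $\xi=0,1$. Letting $s\to\infty$ shows that the two terms of $L(s)$ have equal integrals. Consequently,
$$
\frac d{ds}\int_0^1\psi(s,X)\,d\xi=\int_0^1\Big(\frac{v^2}4+r^2-1\Big)d\xi=\frac{1+q}2L(s).
$$
By (4.4), $\int_0^1\psi(s,X)\,d\xi-\psi(s,0)$ tends to zero at both ends of $(0,\infty)$. Since $(1+q)/2=n/(n-1)$, we obtain
$$
\frac n{n-1}I=\int_0^\infty\big(r(s,0)^2-1\big)ds=\frac{v_0}{2\pi}\int_1^\infty rG(0,r)\,dr .
$$

In the double integral on the right, substitute $r=\sin(\phi+\omega)/\sin\omega$. It becomes
$$
\int_0^{\pi/2}\sin^{n-3}\omega\int_0^{\pi-2\omega}\sin(\phi+\omega)\,d\phi\,d\omega=2\int_0^{\pi/2}\sin^{n-3}\omega\cos\omega\,d\omega=\frac2{n-2}.
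$$
Therefore $I=2(n-1)^{3/2}/(\pi n(n-2))=C_p$.

**2. Lower bound.** Take any flow $(\sigma,j)$ from a density supported in $[0,\varepsilon]$ to $1$. Shift it to start at a time $\delta>0$. By (4.5) and the definition of $U$,
$$
\frac d{ds}\langle\sigma\psi\rangle\le\Big\langle\frac{j^2}{4\sigma}+\sigma(F-1)\Big\rangle\le\Big\langle\frac{j^2}{4\sigma}+U(\sigma)\Big\rangle+\frac1p\langle F^p-1\rangle .
$$
Both inequalities are equalities for $(\sigma_*,j_*)$. We subtract and integrate. The oscillation of $\psi(s,\cdot)$ tends to zero as $s\to\infty$, and $\psi_x\ge0$. Hence
$$
\mathcal A(\sigma,j)-\int_\delta^\infty L\ \ge\ \langle(\sigma_*-\sigma)\psi\rangle(\delta)\ \ge\ \psi(\delta,0)-\psi(\delta,\varepsilon).
$$
Letting $\varepsilon\to0$ and then $\delta\to0$ gives $\liminf_{\varepsilon\to0}\Lambda((0,\varepsilon))\ge I$.

**3. Upper bound.** Given $E$, choose $x_0\in S\cap(0,1)$. On each side of $x_0$, place a copy of $(\sigma_*,j_*)$ spreading away from $x_0$, with space and time scaled by the length of that side. The total action is $(x_0^2+(1-x_0)^2)I\le I$.

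Extend the density evenly and the flux oddly to $2$-periodic functions of $x$. Convolve with the heat kernel at time $\delta$, and restrict to $s\in[\delta,1/\delta]$. The result is a flow, and its action is at most $I$ by Jensen's inequality.

As $\delta\to0$, its endpoints converge weakly to the Dirac mass at $x_0$ and to $1$. The uniform densities on $E\cap(x_0-\delta,x_0+\delta)$ converge to the same Dirac mass. Lemma 2.2(ii) gives $\Lambda(E)\le I$. ∎

## 5. Conclusion and Perspectives

Under (H1) and (H2), a rapidly decaying threshold forces the optimal treatment to cover the whole organ, however small the initial tumour is. With an $L^p$ mean dose rate $N$, spatial optimization improves the logarithm of the final burden over uniform dosing by $(\Lambda+o(1))\sqrt N$, and no algorithm can do better. The reason is that a very small fraction of the cells crosses the organ in a time of order $N^{-1/2}$.

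These statements concern the model at fixed positive diffusivity as $N\to\infty$. Scaling suggests that this regime requires $N\gg\operatorname{diam}(\Omega)^2/(\mu_0T^2)$, and we make no claim for clinical parameter values. We have not determined the sharp expansion for a spatially varying drug ceiling, or the value of $\sup_E\Lambda(E)$ in dimension $m\ge2$ when it is finite.

## Appendix A. Proofs of the Results of Section 2

### A.1. Proof of Lemma 2.1

Suppose first that $\varphi$ is bounded, and put $l=\log(u+\delta)$. Test (1.1) with $\sigma/(u+\delta)$ and the continuity equation with $l$. This gives
$$
\begin{aligned}
\frac d{dt}\langle\sigma l\rangle={}&\big\langle(j-D\nabla\sigma)\cdot\nabla l+D\sigma|\nabla l|^2\big\rangle\\
&+\Big\langle\frac{\sigma u}{u+\delta}\big(K_2-K_1u^{\rho_1-1}-\alpha_0\varphi\big)\Big\rangle-\frac1{|\Omega|}\int_\Gamma\frac{\sigma K_3u^{\rho_2}}{u+\delta}.
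\end{aligned}
$$
The first term is at least $-\langle|j-D\nabla\sigma|^2/(4D\sigma)\rangle$. In the negative terms of the second line we use $u/(u+\delta)\le1$.

Integrating and letting $\delta\to0$ proves the estimate with $K_2\mathbf 1_{\{u>0\}}$ in place of $K_2$. In particular $\langle\sigma\log u\rangle>-\infty$ at every time. So $u>0$ almost everywhere on $\{\sigma>0\}$, and the indicator can be removed. For unbounded $\varphi$, apply the estimate to $\min(\varphi,i)$ and pass to the monotone limit. ∎

### A.2. Proof of Lemma 2.2

Let $P_\tau$ be the Neumann heat semigroup of $\Omega$. Its kernel is smooth and positive on $\overline\Omega\times\overline\Omega$, and is at most $C\tau^{-m/2}$ for $\tau\le1$; see [12]. We call $\int\langle|j|^2/\sigma\rangle\,ds$ the kinetic energy of a flow.

**Heat flows.** For a density $\sigma_0$, the entropy $H(\tau)=\langle P_\tau\sigma_0\log P_\tau\sigma_0\rangle$ is bounded. It satisfies, with $C$ independent of $\sigma_0$,
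$$
0\le H(\tau)\le C(1+|\log\tau|),\qquad-H'(\tau)=\Big\langle\frac{|\nabla P_\tau\sigma_0|^2}{P_\tau\sigma_0}\Big\rangle .
$$
Fix $\beta\in(1,2]$ and $\delta\in(0,1]$. For $s\in[0,\delta]$ and a small $\varepsilon>0$, set
$$
\tau(s)=(1-\varepsilon)s^\beta+\varepsilon\delta^{\beta-1}s\ \ge\ s^\beta,\qquad \sigma=P_{\tau(s)}\sigma_0,\qquad j=-\tau'\nabla\sigma .
$$
Since $\tau'$ is bounded above and away from zero, this is a flow from $\sigma_0$ to $P_{\delta^\beta}\sigma_0$. Integration by parts bounds its kinetic energy by
$$
\tau'(0)H(0)+\int_0^\delta\tau''H(\tau(s))\,ds\le C\delta^{\beta-1}(1+|\log\delta|), \tag{A.1}
$$
provided $\varepsilon$ is small enough. The constant does not depend on $\sigma_0$.

**Proof of (i).** Any two densities $\sigma_0',\sigma_1'$ can be joined as follows. Use (A.1) with $\beta=2$ and $\delta=1$ to reach $P_1\sigma_0'$. Interpolate linearly to $P_1\sigma_1'$, taking as flux the gradient of the solution of the corresponding Neumann problem. Then follow a heat flow backwards to $\sigma_1'$.

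The densities $P_1\sigma_i'$ lie between two fixed positive constants. After rescaling to unit duration, the kinetic energy is thus at most $C$. The $L^{\bar q}$ norm never exceeds $\max_i\|\sigma_i'\|_{\bar q}$.

Now write $\sigma_i=\omega+\theta\sigma_i'$, where $\omega=\min(\sigma_0,\sigma_1)$ and $\theta=\frac12\|\sigma_0-\sigma_1\|_1>0$. Add $P_{\varepsilon\min(s,1-s)}\omega$, with its heat flux, to $\theta$ times the preceding flow. The first summand has kinetic energy $O(\varepsilon)$, and $|j|^2/\sigma$ is subadditive in $(\sigma,j)$.

For small $\varepsilon$ we get a flow from $\sigma_0$ to $\sigma_1$ with kinetic energy at most $C\theta$ and $L^{\bar q}$ norm at most $2\max_i\|\sigma_i\|_{\bar q}$. Rescale it to duration $R$. By (1.2), its action is at most
$$
C\theta/R+CR\big(1+\langle U(\sigma_0)\rangle+\langle U(\sigma_1)\rangle\big).
$$
Minimizing over $R$ proves (i).

**Proof of (ii).** The hypothesis says that $m(\bar q-1)<2$. Choose $\beta\in(1,2]$ with $\beta m(\bar q-1)<2$. Along the heat flow, $\langle\sigma^{\bar q}\rangle\le Cs^{-\beta m(\bar q-1)/2}$, which is integrable at $0$. With (A.1), this shows that $d(\sigma_0,P_{\delta^\beta}\sigma_0)$ is bounded and tends to zero with $\delta$, uniformly in $\sigma_0$.

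For fixed $\delta$, the operator $P_{\delta^\beta}$ maps densities to uniformly bounded functions. It also turns weak convergence of measures into $L^1$ convergence. Both assertions now follow from (i) and the triangle inequality. ∎

### A.3. Proof of Theorem 2.1

**(i)** Finiteness follows from Lemma 2.2(i). If $S\ne\overline\Omega$, put $\chi=\operatorname{dist}(\cdot,S)$. Along any flow in the definition of $\Lambda(E)$, the function $M=\langle\chi\sigma\rangle$ goes from $0$ to $\langle\chi\rangle>0$, and $|M'|^2\le\langle|j|^2/\sigma\rangle$.

Whenever $M\le\langle\chi\rangle/2$, (1.2) gives $\langle U(\sigma)\rangle\ge c_0$ for a fixed $c_0>0$. At such times the integrand of the action is at least $\sqrt{c_0/\mu_1}\,|M'|$. Hence $\Lambda(E)\ge\frac12\sqrt{c_0/\mu_1}\,\langle\chi\rangle$.

**(ii)** Densities vanishing outside $E$ are weakly dense among the probability measures on $S$. By Lemma 2.2(ii), $\Lambda(E)$ depends only on $S$ and is uniformly bounded. If $S=\overline\Omega$, then $\Lambda(E)=\Lambda(\Omega)=0$. The converse is (i).

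**(iii)** Fix $L,\varepsilon>0$. We claim that, for small $r$, no flow to $1$ with action at most $L$ starts with mass greater than $\varepsilon$ in a ball of radius $r$.

Suppose that one does. The Cauchy–Schwarz inequality gives $\int_0^s\langle|j|\rangle\le2\sqrt{\mu_1Ls}$. Test the continuity equation with a Lipschitz cutoff of width $h=4\sqrt{\mu_1Ls}/\varepsilon$. At time $s$, the concentric ball of radius $r+h$ still has mass at least $\varepsilon/2$. By Hölder's inequality,
$$
\langle\sigma(s)^q\rangle\ge c_{L,\varepsilon}\,(r+\sqrt s)^{-m(q-1)} .
$$
Since $m(q-1)\ge2$, the integral of the right side over $(0,1)$ diverges as $r\to0$. This contradicts the bound $\int_0^1\langle\sigma^q\rangle\le C(1+L)$ from (1.2), and proves the claim.

Take a dense sequence $(x_i)_{i\ge1}$ in $\Omega$, and radii $r_i$ given by the claim for $\varepsilon=2^{-i-1}$. Let $E$ be the union of the balls of centre $x_i$ and radius $r_i$, intersected with $\Omega$. It is open and dense. A flow to $1$ with action at most $L$ starts with mass at most $1/2$ in $E$. Therefore $\Lambda(E)\ge L$. ∎

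## References

[1] D. Lassounon, A. Belmiloudi, M. Haddou, *Optimal control problem with mixed control and state constraints for cancer chemotherapy and treatment optimization*, arXiv:2606.21765 (2026).

[2] N. R. Smith, B. Meerson, P. Sasorov, *Finite-size effects in the short-time height distribution of the Kardar–Parisi–Zhang equation*, J. Stat. Mech. (2018); arXiv:1710.04188.

[3] A. G. Abanov, D. M. Gangardt, *Emptiness instanton in quantum polytropic gas*, arXiv:2412.11686.

[4] Y. Lin, L.-C. Tsai, *Short time large deviations of the KPZ equation*, arXiv:2009.10787; *A lower-tail limit in the weak noise theory*, arXiv:2210.05629.

[5] C. Orrieri, A. Porretta, G. Savaré, *A variational approach to the mean field planning problem*, J. Funct. Anal. 277 (2019); arXiv:1807.09874.

[6] P. Cardaliaguet, S. Munoz, A. Porretta, *Transporting a Dirac mass in a mean field planning problem*, arXiv:2506.16041.

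[7] A. Brancolini, G. Buttazzo, F. Santambrogio, *Path functionals over Wasserstein spaces*, J. Eur. Math. Soc. 8 (2006).

[8] J. Moser, *A Harnack inequality for parabolic differential equations*, Comm. Pure Appl. Math. 17 (1964).

[9] Y. Chen, T. T. Georgiou, M. Pavon, *On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint*, J. Optim. Theory Appl. 169 (2016).

[10] A. Weinstein, *Generalized axially symmetric potential theory*, Bull. Amer. Math. Soc. 59 (1953).

[11] E. T. Whittaker, G. N. Watson, *A Course of Modern Analysis*, 4th ed., Cambridge University Press, 1927.

[12] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.
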